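\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title[Irreducibility of Metropolis-Hastings reversiblizations]{How many steps make a Metropolis-Hastings reversiblization irreducible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

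\begin{abstract}
Let $P$ be an ergodic Markov kernel on $N$ states. The Metropolis-Hastings (MH) reversiblization of $P^n$ keeps only the moves that can be undone in exactly $n$ steps, and the power $n$ enters the MH-spectral gap of \cite{Choi17} only if this chain is irreducible. We ask how early this happens. Wielandt's theorem gives a quadratic bound, while the multiplicative reversiblization needs fewer than $N$ steps. We show that the worst case lies between $(\frac18-o(1))N\log_2N$ and $(\frac12+o(1))N\log_2N$. The return times to any one state determine the good powers up to a shift of this order, and the last bad power is $N^2/2+O(N\log N)$ in the worst case. If the number of steps is random, a linear worst case is attainable exactly when polynomially many values are allowed. As a by-product, the Hall exponent and the fully indecomposable exponent of primitive matrices have worst-case order $N\log N$.
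\smallskip

\noindent\textbf{AMS 2010 subject classifications}: Primary 60J10; Secondary 60J22, 15B48, 05C20, 11B13

\noindent\textbf{Keywords}: non-reversible Markov chain; Metropolis-Hastings algorithm; MH-spectral gap; Wielandt's inequality; Hall exponent; sumsets
\end{abstract}

\tableofcontents

\section{Introduction}

Let $P$ be an ergodic Markov kernel on $N$ states, with time-reversal $P^*$. When $P\neq P^*$, a common way to study its convergence is to pass to a reversible chain built from $P$. That chain may be reducible, in which case it has no spectral gap and says nothing about $P$. The usual remedy is to start from a power $P^n$. We recall three lines of work that bear on how large $n$ has to be.

The first concerns the multiplicative reversiblization of \cite{Fill91}. The pseudo-spectral gap of \cite{Paulin15}, studied further by \cite{WK22}, is built from the kernels $P^{*n}P^n$. One of these is irreducible for some $n\leq N-1$; see Remark \ref{rk:paulin}.

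The second concerns the Metropolis-Hastings (MH) reversiblization $M_1$, studied by \cite{Choi17} and \cite{CH18}. It deletes every transition whose reverse is impossible, so it easily loses irreducibility, as \citet[Remark 3]{CDGM26} also observe. The MH-spectral gap of \cite{Choi17} therefore discards a set of bad powers, the last of which appears as a burn-in term in his mixing time bound. He computes the gap by searching up to a cut-off, for which he gives no general bound.

The third concerns the zero pattern of the powers of a matrix. By the theorem of \cite{W50}, $P^n$ is positive for all $n\geq(N-1)^2+1$. Refinements are due to \cite{DM64} and \cite{D77}. Properties weaker than positivity lead to the scrambling index of \cite{AK09}, whose worst case is still quadratic, and to the Hall and fully indecomposable exponents of \cite{S73} and \cite{BL90,BL91}.

In this paper we ask for the \emph{first power $n$ such that $M_1(P^n)$ is irreducible}. In algorithmic terms: how many steps of a one-way chain must be joined into one proposal before the MH algorithm can reach every state? We have not found this question in the literature, and Wielandt's is the best general bound that we know for it. The answer is neither linear nor quadratic. We obtain the following.
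\begin{enumerate}
\item In the worst case, the first good power has order $N\log N$, and we locate the constant within a factor of four. For a chain of diameter $D$, the return times to one state determine the good powers up to a shift of $O(D\log D)$. It follows that the last bad power is at worst $N^2/2+O(N\log N)$, which is half of Wielandt's bound.
\item Randomizing the number of steps removes the logarithm only slowly. If $r$ different numbers are allowed, the largest must be of order at least $N\log N/\log(2r)$ in the worst case. This is sharp for bounded $r$ and for $\log^2N\leq r\leq N$.
\item The Hall exponent and the fully indecomposable exponent have worst-case order $N\log N$. The general upper bounds that we know from the literature are quadratic.
\end{enumerate}

The logarithm comes from additive combinatorics. Every state must lie on a closed walk of one common length, so we need a single integer that can be written as a sum of cycle lengths in enough ways to use each of them. The upper bound adapts the doubling argument for dissociated sets \citep{TV06}, whose pigeonhole principle also underlies the integer Carath\'eodory bound of \cite{ES06}. The lower bound takes its cycle lengths from a generalized Sidon set. All our results concern whether the gap is positive, and not its size.

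Section \ref{sec:prelim} sets up the notation. Section \ref{sec:main} treats a fixed number of steps and Section \ref{sec:random} a random number. The application to matrices is in Section \ref{sec:hall}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $P$ is an ergodic (irreducible and aperiodic) kernel on a set $\mathcal X$ of $N\geq2$ states, with stationary distribution $\pi$. We write $\log$ for the logarithm to base $2$ and $\ln$ for the natural logarithm. Implied constants are absolute.

\subsection{The Metropolis-Hastings kernels}

Let $Q$ be a Markov kernel with $\pi Q=\pi$, and let $Q^*(x,y)=\pi(y)Q(y,x)/\pi(x)$. The two MH kernels of \cite{Choi17} are given for $x\neq y$ by
$$M_1(Q)(x,y)=\min\{Q(x,y),Q^*(x,y)\},\qquad M_2(Q)(x,y)=\max\{Q(x,y),Q^*(x,y)\},$$
and their diagonals are chosen so that the rows sum to one. Both are self-adjoint on $L^2(\pi)$, and their sum is $Q+Q^*$. Write $\lambda$ and $\Lambda$ for the smallest and largest eigenvalue on the space $L^2_0(\pi)$ of centered functions. The MH-spectral gap is defined through a supremum over the set
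$$\cC=\{n\in\mathbb N:\ |\lambda(M_2(P^n))|<1,\ \Lambda(M_1(P^n))<1\}.$$

\begin{definition}[Good powers]
The set of good powers is
$$\cI=\{n\in\mathbb N:\ M_1(P^n)\text{ is irreducible}\}=\{n\in\mathbb N:\ \Lambda(M_1(P^n))<1\}.$$
The first good power is $t_1(P)=\min\cI$. The last bad power is $\bar t(P)=\max(\mathbb N\setminus\cI)$, taken to be $0$ if $\cI=\mathbb N$.
\end{definition}

Clearly $\cC\subseteq\cI$. The extra condition on $M_2$ cannot be controlled in terms of $N$ (Example \ref{ex:five}), but it disappears once $P^n$ is made lazy.

\begin{proposition}\label{prop:lazy}
Let $L=(\Id+P^n)/2$. Then $n\in\cI$ if and only if $|\lambda(M_2(L))|<1$ and $\Lambda(M_1(L))<1$.
\end{proposition}

\begin{proof}
Put $Q=P^n$, so that $M_i(L)=(\Id+M_i(Q))/2$. It suffices to show that $-3<\lambda(M_2(Q))<1$. As quadratic forms,
$$Q+Q^*-\Id\leq M_2(Q)\leq(Q+Q^*)/2.$$
The first inequality holds because $M_1(Q)\leq\Id$, and the second because $M_2(Q)$ dominates $(Q+Q^*)/2$ off the diagonal. Since $(Q+Q^*)/2$ is reversible and ergodic, its eigenvalues on $L^2_0(\pi)$ lie in $(-1,1)$.
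\end{proof}

\begin{definition}[Random number of steps]
For a probability $\nu$ with finite support $T\subset\mathbb N$, let $P_\nu=\sum_n\nu(n)P^n$. We write $t_r(P)$ for the least value of $\max T$ over all $\nu$ such that $|T|\leq r$ and $M_1(P_\nu)$ is irreducible. For $r=1$ this agrees with the previous definition. The worst case is $\tau_r(N)=\max_Pt_r(P)$, taken over all ergodic kernels on $N$ states.
\end{definition}

\subsection{Walks and loops}

A \emph{walk} is a sequence of transitions of positive probability, and length $0$ is allowed. We write $x\to_ny$ if $P^n(x,y)>0$. Let $d(x,y)$ be the length of a geodesic (a shortest walk) from $x$ to $y$, and let $D=\max_{x,y}d(x,y)\leq N-1$ be the diameter. We fix a state $o$. A \emph{loop} is a closed walk from $o$ to $o$. The shortest loop through $x$ has length
$$c(x)=d(o,x)+d(x,o)\leq2D.$$
For a set $A$ of positive integers, $\langle A\rangle$ is the set of finite sums of elements of $A$, with repetition allowed and with $0$ included.

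Let $G_T$ be the undirected graph on $\mathcal X$ in which distinct $x,y$ are adjacent when $x\to_ny$ and $y\to_{n'}x$ for some $n,n'\in T$. Write $G_n=G_{\{n\}}$. Then $M_1(P_\nu)$ is irreducible if and only if $G_T$ is connected. The same criterion holds for the MH chain with proposal $P_\nu$ and any positive target, so none of our results on $\cI$ or $t_r$ depends on the target being $\pi$.

\section{Good powers and return times}\label{sec:main}

\subsection{Main results}

Our first result answers the question in the title.

\begin{theorem}[First good power]\label{thm:first}
As $N\to\infty$,
$$\left(\tfrac18-o(1)\right)N\log N\ \leq\ \tau_1(N)\ \leq\ \left(\tfrac12+o(1)\right)N\log N.$$
\end{theorem}

The next result describes the whole set $\cI$, for an individual chain, in terms of the return probabilities at a single state.

\begin{theorem}[Return times]\label{thm:return}
For every ergodic $P$ and every state $o$ there is a positive integer $\sigma=O(D\log(2D))$ such that the following hold.
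\begin{enumerate}[label={\upshape(\roman*)}]
\item If $n\in\cI$, then $P^{2n}(o,o)>0$.
\item If $h\geq0$ and $P^{2h}(o,o)>0$, then $h+\sigma\in\cI$.
\end{enumerate}
\end{theorem}

Taking $h=0$ gives $t_1(P)\leq\sigma$. By Theorem \ref{thm:first}, the order of the shift therefore cannot be improved.

\begin{corollary}[Last bad power]\label{cor:last}
Let $h_o$ be the largest $h$ with $P^{2h}(o,o)=0$, or $0$ if there is none. Then
$$h_o\leq\bar t(P)\leq h_o+O(D\log(2D)).$$
The maximum of $\bar t(P)$ over ergodic kernels on $N$ states is $N^2/2+O(N\log N)$.
\end{corollary}

\begin{rk}
In \citet[Section 5.3]{Choi17} the MH-spectral gap is computed from the powers in $\cC\cap[1,N_0]$. By Theorem \ref{thm:first}, the zero pattern of $P$ alone can force this set to be empty for $N_0=(\frac18-o(1))N\log N$. The burn-in term $\max(\mathbb N\setminus\cC)$ in his Corollary 5.1 is at least $\bar t(P)$.
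\end{rk}

\begin{rk}\label{rk:paulin}
The multiplicative reversiblization has no such logarithm, by a dimension count that goes back to \cite{P62}. The sets $V_n=\{f\in L^2_0(\pi):\|P^nf\|_\pi=\|f\|_\pi\}$ are subspaces, being the kernels of $\Id-P^{*n}P^n$ on $L^2_0(\pi)$. They decrease to $\{0\}$ and satisfy $V_{n+1}=V_1\cap P^{-1}V_n$, so they decrease strictly until they vanish. Hence $V_{N-1}=\{0\}$, that is, $P^{*(N-1)}P^{N-1}$ has a spectral gap.
\end{rk}

\subsection{Proofs of Theorem \ref{thm:first}, Theorem \ref{thm:return} and Corollary \ref{cor:last}}

We begin with the additive lemma that produces the logarithm.

\begin{lemma}\label{lem:double}
Let $A\subseteq\{1,\ldots,K\}$. There is $s\in\langle A\rangle$ such that $s-a\in\langle A\rangle$ for all $a\in A$, and $s\leq jK$ for an integer $j$ with $2^j\leq jK+1$. In particular $s=O(K\log(2K))$, and $s\leq(1+o(1))K\log K$ uniformly in $A$ as $K\to\infty$.
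\end{lemma}

\begin{proof}
For $s\in\langle A\rangle$ let $\Delta(s)=\{u\in\langle A\rangle:s-u\in\langle A\rangle\}$. Start from $s_0=0$. As long as some $a\in A$ has $s_j-a\notin\langle A\rangle$, put $s_{j+1}=s_j+a$. Both $\Delta(s_j)$ and $a+\Delta(s_j)$ are contained in $\Delta(s_{j+1})$. They are disjoint, because $u=a+u'$ with $u,u'\in\Delta(s_j)$ would give $s_j-a=(s_j-u)+u'\in\langle A\rangle$. Therefore
$$2^j\leq|\Delta(s_j)|\leq s_j+1\leq jK+1.$$
So the procedure stops, and we take $s$ to be its last term.
\end{proof}

Lemma \ref{lem:double} will place every state on a closed walk of a common length. This gives each state a partner, but does not yet connect $G_n$. For that purpose we call a closed walk a \emph{core} if it is a concatenation of loops whose lengths have greatest common divisor one. Appending loops to a core gives a core. The next lemma uses the standard description of the period by a tree of geodesics; compare \cite{D77}.

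\begin{lemma}\label{lem:core}
There is a core of length at most $(1+\omega)(2D+1)$, where $\omega$ is an integer with $\omega!\leq2D+1$. This length is both $O(D\log(2D))$ and $o(N\log N)$.
\end{lemma}

\begin{proof}
Each transition $x\to_1y$, completed by two geodesics, gives a loop of length $d(o,x)+1+d(y,o)\leq2D+1$. Suppose that a prime $p$ divides all these lengths. Then $p$ divides every $c(y)$: for $y\neq o$, take $x$ to be the predecessor of $y$ on a geodesic from $o$. Subtracting, we get $d(o,y)\equiv d(o,x)+1\pmod p$ for every transition. So $p$ divides the length of every closed walk, which contradicts aperiodicity.

Now take one of these loops, of length $\ell$. For each of the $\omega$ primes dividing $\ell$, append one of these loops whose length is not a multiple of that prime. The result is a core, and $\omega!\leq\ell$.
\end{proof}

Given a core $W$, let $S_W$ be the set of finite sums of lengths of closed walks that meet $W$. A walk that visits every state of $W$ can be lengthened by any $u\in S_W$, without changing its endpoints, by inserting the corresponding closed walks. We call this \emph{splicing in} $u$.

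An integer is \emph{$K$-balanced} if it equals $u+v$ with $u,v\in S_W$ and $|u-v|\leq K$. In particular $0$ is $K$-balanced. By adding $a$ to the smaller part, we see that
\begin{equation}\label{eq:bal}
m\text{ is $K$-balanced},\ a\in S_W,\ a\leq K\quad\Longrightarrow\quad m+a\text{ is $K$-balanced}.
\end{equation}

\begin{lemma}\label{lem:key}
Let $W$ be a core of length $w\geq K$, and let $m$ be even. Suppose that each state $x$ lies on a closed walk that meets $W$ and has a length $c_x\leq K$ for which $m-c_x$ is $K$-balanced. Then $n=m/2+3w$ belongs to $\cI$.
\end{lemma}

\begin{proof}
We first show that the states of $W$ lie in one component of $G_n$. Let $(z_i)_{i\in\mathbb Z}$ be the periodic extension of $W$. Any stretch of it of length at least $w$ visits every state of $W$. By \eqref{eq:bal}, we can write $m=u+v$ with $u,v\in S_W$ and $|u-v|\leq K\leq w$. Put
$$p=n-u=3w+(v-u)/2\in[5w/2,\,7w/2].$$
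Fix $i\in\mathbb Z$, and let $\ell$ be either $0$ or the length of one of the loops that form $W$.

If $\ell>0$, the stretch from time $i$ to time $i+p+\ell$ contains a full copy of that loop which starts before time $i+w$. This copy is followed by at least $p-w\geq w$ further steps, and we delete it. For either kind of $\ell$ we now have a walk of length $p$ that visits every state of $W$. Splicing in $u$ gives $z_i\to_nz_{i+p+\ell}$.

The stretch from time $i+p+\ell$ to time $i+6w$ has length $6w-p-\ell\geq w$. Splicing in $v+\ell$ gives a walk of length $6w-p+v=n$. As $z_{i+6w}=z_i$, we obtain $z_{i+p+\ell}\to_nz_i$.

Thus $z_i$ and $z_{i+p+\ell}$ lie in the same component for every $i$ and every admissible $\ell$. The integers $p+\ell$ have greatest common divisor one, so all the $z_i$ lie in the same component.

Next, let $x$ be any state, and now write $m-c_x=u+v$ with $u,v\in S_W$ and $|u-v|\leq K$. Take six laps of $W$. Insert the closed walk through $x$ in the first lap, splice $u$ into the second, and splice $v$ into the sixth. This gives a closed walk of length $6w+m=2n$, which visits $x$ at some time $i\in[0,w+c_x]$. It stays on $W$ during the times $c_x+u+[2w,5w]$. Moreover,
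$$i+n-(c_x+u)=\Big(i-\frac{c_x}2\Big)+\frac{v-u}2+3w\in[3w-K,\,4w+K]\subseteq[2w,5w].$$
So the state $y$ visited at time $i+n$ lies on $W$, and $x\to_ny\to_nx$. Hence $G_n$ is connected.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:first}]
Let $g=\lceil N/\sqrt{\log N}\rceil$ and $K=N+2g$. Start from the core $W$ of Lemma \ref{lem:core}. As long as some state $x$ has $d(W,x)>g$ or $d(x,W)>g$, append a shortest loop through $x$. In the first case the last $g$ states of the geodesic from $o$ to $x$ are new to $W$. In the second case the first $g$ states of the geodesic from $x$ to $o$ are new. So we append at most $\sqrt{\log N}$ loops, each of length at most $2N$. Append further shortest loops, if needed, until $w\geq K$. Then $w=o(N\log N)$.

For each state $x$ there are now $y,y'$ on $W$ with $d(y,x)\leq g$ and $d(x,y')\leq g$. Returning from $y'$ to $y$ by a geodesic, we find a closed walk through $x$ that meets $W$ and has length $c_x\leq K$.

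Let $A$ be the set of all lengths in $[1,K]$ of closed walks that meet $W$, and take $s$ from Lemma \ref{lem:double}. If $s$ is even, put $m=s$. Otherwise $A$ contains an odd element $a$, and we put $m=s+a$. For every $x$ we have $m-c_x\in\langle A\rangle$, so $m-c_x$ is $K$-balanced by \eqref{eq:bal}. Lemma \ref{lem:key} gives
$$t_1(P)\leq\frac{s+K}2+3w\leq\left(\tfrac12+o(1)\right)N\log N.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:return}]
If $G_n$ is connected, then $o$ has a neighbor $y$, and $o\to_ny\to_no$. This proves (i).

For (ii), let $K=2D$. Let $W$ be the core of Lemma \ref{lem:core}, repeated if needed until its length $w$ is at least $K$. Apply Lemma \ref{lem:double} to $A=\{c(x):x\neq o\}$, and put $\sigma=s+3w=O(D\log(2D))$.

Let $y$ be the midpoint of a loop of length $2h$. Replacing either half of this loop by a geodesic shows that $h+d(o,y)$ and $h+d(y,o)$ belong to $S_W$. They differ by at most $D$. For every state $x$,
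$$2(h+s)-c(x)=\big(h+d(o,y)\big)+\big(h+d(y,o)\big)+\big(s-c(y)\big)+\big(s-c(x)\big).$$
The last two terms lie in $\langle A\rangle$, so the left side is $K$-balanced by \eqref{eq:bal}. Lemma \ref{lem:key}, with $m=2(h+s)$ and $c_x=c(x)$, gives $h+\sigma\in\cI$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:last}]
Theorem \ref{thm:return} gives $h_o\leq\bar t(P)\leq h_o+\sigma$, and Wielandt's theorem gives $2h_o\leq(N-1)^2$. For the lower bound, let $N\geq4$ and take the chain of Example \ref{ex:wielandt} below. The lengths of its closed walks lie in $\langle N-1,N\rangle$, which does not contain $N(N-1)-N-(N-1)=N^2-3N+1$. It therefore contains neither $N^2-4N+1$ nor $N^2-4N+2$. One of these is even, so $2h_o\geq N^2-4N+1$.
\end{proof}

It remains to construct a chain with no early good power. We allow a general $r$, for use in Section \ref{sec:random}.

\begin{lemma}\label{lem:lower}
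Let $r\geq1$ and $q\geq2$ be integers, and put $k=r^2q$ and $B=(2r)^{4q}$. For every $N\geq4kB$ there is an ergodic kernel $P$ on $N$ states with
$$t_r(P)>q(N-2kB)/2.$$
\end{lemma}

\begin{proof}
We first choose integers $a_1,\ldots,a_k\in[1,B]$, with $a_1=1$ and $a_2=2$, such that
\begin{equation}\label{eq:sidon}
\text{for each $j\leq q$, a sum $a_{i_1}+\cdots+a_{i_j}$ determines the multiset $\{i_1,\ldots,i_j\}$.}
\end{equation}
By padding with copies of $a_1$, it is enough to treat $j=q$. Put $R=r^2$. The number of multisets of at most $q$ indices is
\begin{equation}\label{eq:count}
\binom{k+q}{q}\leq R^q\Big(1+\frac1R\Big)^{(R+1)q}\leq(4R)^q=\sqrt B.
\end{equation}
Choose $a_3,\ldots,a_k$ independently and uniformly in $\{1,\ldots,B\}$, and consider two distinct multisets of size $q$. If their multiplicities differ only at the indices $1$ and $2$, their sums differ. Otherwise their sums agree with probability at most $1/B$. There are fewer than $B$ pairs, so \eqref{eq:sidon} holds for some choice.

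The chain consists of a trunk and $k$ branches. Branch $i$ has $B$ \emph{entrance} states, all leading into one path of $a_i-1$ further states. (One entrance per branch would do here. The copies are used in Section \ref{sec:hall}.) The remaining $H\geq N-2kB>qB$ states form the trunk, which is a path. From the end of the trunk the chain moves to a uniformly chosen entrance state. It then moves deterministically through that branch, to the start of the trunk, and along the trunk.

A circuit through branch $i$ has length $\ell_i=H+a_i$. Up to a cyclic shift, every closed walk is a concatenation of such circuits. The chain is irreducible, and it is aperiodic because $\ell_2=\ell_1+1$.

Let $S=\langle\ell_1,\ldots,\ell_k\rangle$. Suppose that an integer $m\in[1,qH]$ is a sum of $j$ circuit lengths. Then $j<q$ and $jH<m\leq jH+jB<(j+1)H$. So $m$ determines $j$, and by \eqref{eq:sidon} it determines the multiset of circuits. Consequently,
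\begin{equation}\label{eq:few}
|\{i:\ m-\ell_i\in S\}|\leq q-1\qquad\text{for all }1\leq m\leq qH.
\end{equation}

Now suppose that $|T|\leq r$, $\max T\leq qH/2$ and $G_T$ is connected. An entrance state of branch $i$ has a neighbor in $G_T$, so it lies on a closed walk of some length $m\in T+T$. This walk uses a circuit through branch $i$, so $m-\ell_i\in S$. Since $|T+T|\leq r^2$, \eqref{eq:few} gives $k\leq r^2(q-1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:first}]
Apply Lemma \ref{lem:lower} with $r=1$ and $q=\lfloor\frac14\log N-\log\log N\rfloor$. Then $kB=q16^q\leq N/\log^3N$, so $t_1(P)\geq(\frac18-o(1))N\log N$.
\end{proof}

\subsection{Examples}

The first example shows how far apart the first good and last bad powers can be. The other two illustrate the shift in Theorem \ref{thm:return} and the difference between $\cC$ and $\cI$.

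\begin{example}[Wielandt's chain]\label{ex:wielandt}
Let $N\geq3$. On $\mathbb Z/N\mathbb Z$, allow the transitions from $x$ to $x+1$ and one shortcut from $-2$ to $0$. The cycles have lengths $N$ and $N-1$, and we saw that $\bar t(P)\geq(N^2-4N+1)/2$. On the other hand, $x+1\to_{2N-1}x$ by avoiding the shortcut, and $x\to_{2N-1}x+1$ by taking it twice. Hence $t_1(P)\leq2N-1$. The chain that is extremal for Wielandt's theorem is thus far from extremal for Theorem \ref{thm:first}.
\end{example}

\begin{example}[Winning streak]
On $\{0,\ldots,m\}$, let the chain move from $x$ to $0$ or to $\min\{x+1,m\}$ with equal probability, as in \citet[Example 5.3]{Choi17}. Then $x\to_ny$ if and only if $y\leq n-1$ or $y=\min\{x+n,m\}$. All $n>m$ are good, so let $n\leq m$. A neighbor $y$ of $m$ in $G_n$ must satisfy $m-n\leq y\leq n-1$, which requires $2n\geq m+1$. In that case $\{0,\ldots,n-1\}$ is a clique, and each $y\geq n$ is adjacent to its member $y-n$. So $\cI=\{n:2n\geq m+1\}$, although $P^n(0,0)>0$ for every $n$.
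\end{example}

\begin{example}[The second MH kernel on five states]\label{ex:five}
Let $0<\varepsilon<1$. On $\mathbb Z/5\mathbb Z$ put $P(0,1)=1$, and $P(x,x+1)=\varepsilon=1-P(x,x)$ for $x\neq0$. Then $\pi\propto(\varepsilon,1,1,1,1)$, and $P^*$ is the mirror image of $P$. Both $P^n(0,\{1,2\})$ and $P^{*n}(0,\{3,4\})$ are at least $1-n^2\varepsilon^2$. The function $f$ equal to $1$ at $0$ and to $-\varepsilon/4$ elsewhere is centered, and
$$\frac{\langle(\Id-M_2(P^n))f,f\rangle_\pi}{\|f\|_\pi^2}=\Big(1+\frac\varepsilon4\Big)\sum_{y\neq0}M_2(P^n)(0,y)\geq2\Big(1+\frac\varepsilon4\Big)(1-n^2\varepsilon^2).$$
This is at least $2$ when $n\leq(5\varepsilon)^{-1/2}$, and then $\lambda(M_2(P^n))\leq-1$. So $\min\cC\to\infty$ as $\varepsilon\to0$, while $\cI$ does not depend on $\varepsilon$.
\end{example}

\section{A random number of steps}\label{sec:random}

If the number of steps is uniform on $\{1,\ldots,D\}$, then $G_T$ is complete. So the logarithm in Theorem \ref{thm:first} is the price of using a single number of steps. We now ask how many numbers are needed to remove it.

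\subsection{Main results}

\begin{theorem}\label{thm:random}
The following bounds hold.
\begin{enumerate}[label={\upshape(\roman*)}]
\item For all $N\geq3$ and $r\geq1$, we have $\tau_r(N)\geq N\log N/(36\log(2r))$.
\item For every ergodic $P$ and every $q\in\mathbb N$, we have $t_r(P)\leq2D(q+1)$ whenever $r\geq4+(2Dq)^{1/q}\ln(2D)$.
\item For $N\geq16$ and $\log^2N\leq r\leq N$, we have $\tau_r(N)\leq14N\log N/\log r$.
\end{enumerate}
\end{theorem}

\begin{rk}
Together with $\tau_r\leq\tau_1$ and Theorem \ref{thm:first}, this shows that $\tau_r(N)$ has order $N\log N/\log(2r)$ for bounded $r$ and for $\log^2N\leq r\leq N$. In particular, $\tau_{r(N)}(N)=O(N)$ if and only if $r(N)\geq N^\delta$ for some $\delta>0$ and all large $N$. For unbounded $r$ below $\log^2N$ our bounds differ by a factor $O(\log\log N)$. We have not closed this gap, nor have we determined the constant in Theorem \ref{thm:first}.
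\end{rk}

\subsection{Proofs}

We replace Lemma \ref{lem:double} by a covering statement, which combines the pigeonhole principle for iterated sumsets with the usual greedy algorithm for set cover.

\begin{lemma}\label{lem:cover}
Let $\emptyset\neq A\subseteq\{1,\ldots,K\}$, $q\in\mathbb N$ and $\rho=(qK)^{1/q}$. There is a set $E\subseteq\{1,\ldots,qK\}$ with $|E|\leq1+\rho\ln K$ such that every $a\in A$ satisfies $s-a\in\langle A\rangle$ for some $s\in E$.
\end{lemma}

\begin{proof}
Say that $s$ covers $a$ if $s-a\in\langle A\rangle$. Let $\emptyset\neq F\subseteq A$, and write $jF$ for the set of sums of $j$ elements of $F$. Since $|0F|=1$ and $|qF|\leq qK$, some $j<q$ has $|(j+1)F|\leq\rho|jF|$. Addition maps $F\times jF$ to $(j+1)F$, so some $s\in(j+1)F$ has at least $|F|/\rho$ preimages. Their first coordinates are distinct, and $s$ covers each of them.

Apply this repeatedly, with $F$ the set of elements not yet covered. After $i$ rounds at most $Ke^{-i/\rho}$ elements remain, and this is less than one once $i>\rho\ln K$.
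\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
We first prove (i). Let $q=\lfloor\log N/(6\log(2r))\rfloor$. If $q\geq2$, then in the notation of Lemma \ref{lem:lower} we have $4kB\leq(2r)^{6q}\leq N$. Hence $\tau_r(N)>qN/4$, and we conclude from $q\geq\log N/(9\log(2r))$. If $q\leq1$, the claimed bound is less than $N/3$. Wielandt's chain has no cycle shorter than $N-1$, so it has $t_r(P)\geq(N-1)/2\geq N/3$.

Next we prove (ii). Fix a loop $\Gamma$ of length $\ell\in[2,2D]$, and let $j=\lceil D/\ell\rceil$. Take $E$ from Lemma \ref{lem:cover} with $K=2D$ and $A=\{c(x):x\neq o\}$, and put
$$T=\{1,\ \ell-1,\ D\}\cup\{s+j\ell-D:\ s\in E\}.$$
Then $T\subset\mathbb N$, $|T|\leq r$ and $\max T\leq2D(q+1)$. Because $1,\ell-1\in T$, consecutive states of $\Gamma$ are equal or adjacent in $G_T$.

Given $x\neq o$, choose $s\in E$ that covers $c(x)$. Follow a geodesic from $x$ to $o$, then $j$ laps of $\Gamma$, then a loop of length $s-c(x)$, and then a geodesic back to $x$. This closed walk has length $s+j\ell$. At time $D$ it is at a state $y$ of $\Gamma$, so $x\to_Dy$ and $y\to_{s+j\ell-D}x$. Hence $G_T$ is connected.

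Finally, for (iii) take $q=\lceil4\log(2N)/\log r\rceil$. Then $(2Dq)^{1/q}\leq\frac32r^{1/4}$ and $\ln(2D)\leq\log N\leq r^{1/2}$. Since $r\geq16$, we have $4+\frac32r^{3/4}\leq r$, so (ii) applies. It remains to note that $q+1\leq7\log N/\log r$.
\end{proof}

\section{Hall and fully indecomposable exponents}\label{sec:hall}

A nonnegative $N\times N$ matrix is a \emph{Hall matrix} if every set of $j$ rows has positive entries in at least $j$ columns. It is \emph{fully indecomposable} if, for $0<j<N$, every set of $j$ rows has positive entries in more than $j$ columns. The Hall exponent $h(P)$ and the fully indecomposable exponent $f(P)$ of a primitive matrix $P$ are the least $n\geq1$ for which $P^n$ has the respective property \citep{S73,BL90,BL91}. Let $\delta(P)$ be the least $n\geq1$ for which $P^n$ has a positive diagonal.

\begin{theorem}\label{thm:hall}
The maximum of each of $h$, $f$ and $\delta$ over primitive $N\times N$ matrices lies between $(\frac14-o(1))N\log N$ and $(1+o(1))N\log N$.
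\end{theorem}

In particular, none of these exponents admits a linear bound. As far as we recall, a linear bound for $f$ was conjectured by \cite{BL91}.

\begin{proof}
Only the zero pattern matters, so we may take $P$ to be an ergodic kernel. Every power of $P$ is irreducible, and an irreducible matrix with a positive diagonal is fully indecomposable. Hence $h\leq f\leq\delta$.

For the upper bound, take $W$, $c_x$ and $s$ from the proof of the upper bound in Theorem \ref{thm:first}. In one lap of $W$, insert the closed walk through $x$ and splice in $s-c_x$. This puts every state $x$ on a closed walk of length $w+s\leq(1+o(1))N\log N$.

For the lower bound, take the chain of Lemma \ref{lem:lower} with $r=1$ and with $q$ as in the proof of Theorem \ref{thm:first}. Here $k=q$, $B=16^q$ and $qH=(\frac14-o(1))N\log N$. Let $1\leq m\leq qH$. By \eqref{eq:few}, some index $i$ has $m-\ell_i\notin S$.

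Consider a walk of length $m$ from an entrance state of branch $i$. Its later visits to entrance states occur at times in $\ell_i+S$, so it does not end at an entrance state. Its endpoint is then determined by the last branch entered and by the multiset of circuits completed before that entry, which has fewer than $q$ elements. By \eqref{eq:count}, there are at most $q4^q<B$ possible endpoints. So the $B$ rows of $P^m$ indexed by the entrance states of branch $i$ have positive entries in fewer than $B$ columns. Hence $h(P)>qH$.
\end{proof}

\end{document}
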